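\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\GEO}{\mathrm{GEO}}
\newcommand{\qed}{\hfill$\square$}

\title{Monotone Maximin Learning of Treatment Rules\\ on Multi-Domain Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A treatment rule in precision mental health must serve many clinical domains, some of which a trial never records. Maximin methods protect the worst of these domains in large samples, but they do not say whether enrolling more patients makes a given domain better or worse. We call a learner monotone if, under every distribution, its expected benefit on every on-target outcome, measured or not, is nondecreasing in the trial size $N$. We determine when a monotone learner can reach the maximin rule, and how fast. For the anchored on-target sets of the DRIFT framework, with linear measurements and squared loss, it can if and only if the class of rules is universally Glivenko--Cantelli. For Vapnik--Chervonenkis classes whose dimension exceeds the number of latent factors, the optimal regret has exact order $N^{-1/4}$, although $N^{-1/2}$ is attainable without monotonicity. Every faster learner must later take back a benefit of order $N^{-1/4}$ from some outcome. For the classical convex hull of observed outcomes with three or more factors, monotone consistent learning is impossible even over a finite class of rules. With a single binary outcome, by contrast, monotonicity is known to be essentially free.
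\end{abstract}

\section{Introduction}

\subsection{Background}

Psychiatric treatments act on several symptom domains at once, often in opposite directions. A drug that lifts mood may disturb sleep or provoke manic symptoms, and the questionnaire used in a trial covers only part of what matters to patients. To address this, \citet{lu2026} proposed DRIFT. It represents outcomes as linear functions of latent factors, surrounds a Global Evaluation Outcome (GEO) with an \emph{on-target set} of plausible outcomes, and optimizes the worst case over that set. They proved consistency of the resulting effect estimator and named the direct learning of treatment rules as a key extension.

The clinical purpose of this framework is that progress in one domain should not come at the expense of another. Consistency concerns only the limit. In practice, evidence accumulates and guidelines are revised, and each revision shifts benefit between domains, including domains that nobody is monitoring. We therefore ask: \emph{can the maximin rule be learned so that a larger trial is never worse, in expectation, for any on-target outcome?} Comparing with a trial of size zero, this includes the requirement that the learned rule harm no such outcome at any sample size.

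\subsection{Related Literature}

Maximin effects were introduced by \citet{meinshausen2015} and applied to treatment decisions by \citet{shi2018}. We follow \citet{manski2004} in judging a learner by its welfare averaged over trials. For Vapnik--Chervonenkis (VC) classes of rules, the usual regret is of order $N^{-1/2}$ \citep{kitagawa2018}. Safe policy learning compares a learned rule with a baseline at a prescribed error probability, for one outcome \citep{thomas2015} or finitely many measured outcomes \citep{cho2025}. \citet{jin2026} instead control the probability of harming an individual. These guarantees do not compare different trial sizes.

Such comparisons have been studied for a scalar risk. \citet[Problem 6.16]{devroye1996} conjectured that no universally consistent classifier has monotone expected error. \citet{pestov2022} disproved this. \citet{bousquet2022} showed that every classifier can be made monotone, at the cost of a constant factor in sample size and an additive error $O(\sqrt{\log N/N})$. Their results cover a balanced trial with one binary outcome $Y$, which is a classification problem with label $(2A-1)(2Y-1)$. Their method retains the best hypothesis found so far. With several outcomes, hypotheses are only partially ordered, and an early improvement can block every path to the optimum.

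Two deterministic facts lie behind our lower bounds. In bargaining theory, enlarging the feasible set can hurt one party \citep{kalai1975}. In multi-objective optimization, the common descent direction is H\"older continuous but not Lipschitz \citep{svaiter2018}.

\subsection{Our Contribution}

{\bf A Monotone Learner:} We construct a learner whose expected benefit on every on-target outcome is exactly nondecreasing in $N$. It needs no model for the covariates or the treatment effects, and it estimates the on-target set from the data (Theorem~\ref{thm:upper}).

{\bf A Characterization and the Optimal Rate:} A monotone consistent learner exists if and only if the class of rules is universally Glivenko--Cantelli (Theorem~\ref{thm:char}). Thus the conjecture of \citet{devroye1996}, although false for one outcome, has a true multi-domain analogue. For VC classes, monotonicity slows the regret from $N^{-1/2}$ to exactly $N^{-1/4}$ (Theorem~\ref{thm:rate}).

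{\bf A Separation Between Uncertainty Sets:} With three or more latent factors, the maximin rule over the convex hull of observed outcomes cannot be learned monotonically, even with known loadings and finitely many rules (Theorem~\ref{thm:hull}). This is a provable advantage of DRIFT's smooth on-target set over the method it was designed to replace.

\subsection{Outline of the Paper}

Section~\ref{sec:frame} sets up the problem, Section~\ref{sec:method} constructs the learner, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Conceptual Framework}\label{sec:frame}

\subsection{Problem formulation}

Let the covariates $X$ take values in a standard Borel space. Let $Z^{(0)},Z^{(1)}\in\R^K$, with $K\ge2$, be the potential latent factors, and put $\tau(x)=\EE[Z^{(1)}-Z^{(0)}\mid X=x]$. We observe independent copies of $(X,A,Y,Y',O)$. Here $A\in\{0,1\}$ is the treatment, $O\in\R$ is the GEO, and $Y,Y'\in\R^K$ are domain scores from two forms or raters. Write $|\cdot|$ for the Euclidean or operator norm. We assume:

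\begin{itemize}
\item[(C.1)] \emph{Randomization:} $A$ is a fair coin independent of $(X,Z^{(0)},Z^{(1)})$, and $Z=Z^{(A)}$.
\item[(C.2)] \emph{Parallel measurements:} given $(X,A,Z,O)$, the vectors $Y$ and $Y'$ have mean $Z$ and are uncorrelated. Also $|Y|,|Y'|,|O|\le1$.
\item[(C.3)] \emph{Informative anchor:} $\Sigma:=\Cov(Z)$ is nonsingular and $c:=\Cov(Z,O)\ne0$.
\end{itemize}

Let $\cP$ be the set of all such laws. Condition (C.2) is an identity-link factor model in which a common invertible loading matrix has been absorbed into $Z$. The second form $Y'$ is used only to estimate $\Sigma$.

\subsection{On-target set of factorized outcomes}

Write $\langle u,u'\rangle=u^\top\Sigma^{-1}u'$ and $\|u\|=\langle u,u\rangle^{1/2}$. Under squared loss, the GEO has weight vector $\gamma_\GEO=\Sigma^{-1}c$, and the null model has excess loss $\|c\|^2$. Fix $\theta\in(0,1)$. The on-target set of \citet{lu2026} with radius $\delta=\theta^2\|c\|^2$ is
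\[
\Gamma=\{\gamma:(\gamma-\gamma_\GEO)^\top\Sigma(\gamma-\gamma_\GEO)\le\theta^2\|c\|^2\}.
\]
Their cap on the radius corresponds to $\theta^2=0.95$. Each $\gamma\in\Gamma$ defines an outcome $\gamma^\top Z$, which need not be measured and for which larger values are better. If the mean of $Z$ moves by $u$, the standardized worst-case benefit is
\begin{equation}\label{eq:V}
V(u):=\frac1{\|c\|}\min_{\gamma\in\Gamma}\gamma^\top u=\frac{\langle c,u\rangle}{\|c\|}-\theta\|u\|.
\end{equation}
Write $u\preceq u'$ if $V(u'-u)\ge0$, that is, if $u'$ is at least as good as $u$ on every on-target outcome. The function $V$ is concave and positively homogeneous, so this order is preserved by sums and expectations. The order depends on the unknown law $P$.

\subsection{Maximin framework and monotone learning}

Let $\FF$ be a nonempty class of measurable rules with values in $\{-1,1\}$, taken countable to avoid measurability issues. Let $\cS$ consist of the finite sums $\sum_i\lambda_if_i$ with $f_i\in\FF$ and $\sum_i|\lambda_i|\le1$. The rule $s\in\cS$ treats with probability $\{1+s(x)\}/2$. Its \emph{gain} over the trial's own allocation is
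\[
\mu(s)=\tfrac12\EE[s(X)\tau(X)]=\EE[s(X)D],\qquad D:=(2A-1)Y.
\]
Let $\cM$ be the closure of $\mu(\cS)$, let $V^*=\max_{\cM}V$, and let $\mu^*$ be a maximizer. When the average effect is zero, this is, up to scaling, the criterion in Proposition 1 of \citet{lu2026}.

The set $\cM$ is convex and symmetric, with inradius
\[
\sigma=\min_{|\gamma|=1}\ \sup_{f\in\FF}|\gamma^\top\mu(f)|.
\]
We call $P$ \emph{regular} if $\sigma>0$. For linear threshold rules with rational coefficients and intercepts, the Cram\'er--Wold device shows that regularity is equivalent to nonsingularity of $\EE[\tau(X)\tau(X)^\top]$. This is Assumption 5 of \citet{lu2026}. We put $\kappa=\min\{\sigma,|c|,\lambda_{\min}(\Sigma)\}\le1$.

A \emph{learner} is a sequence $(\widehat s_N)_{N\ge0}$, where $\widehat s_N\in\cS$ is a possibly randomized function of $N$ patients. Its expected gain, regret and \emph{setback} are
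\[
G_N=\EE\,\mu(\widehat s_N),\qquad R_N=V^*-\EE\,V(\mu(\widehat s_N)),\qquad B_N=\sup_{N'\ge N}\{-V(G_{N'}-G_N)\}.
\]
The setback is the largest expected benefit that an on-target outcome holds at size $N$ and loses at some larger size. The learner is \emph{monotone} if $B_N=0$ for all $N$ and all $P\in\cP$. It is \emph{consistent} if $R_N\to0$ at every regular $P$. By Jensen's inequality, $V^*-V(G_N)\le R_N$.

Throughout, $C$ and the constants implicit in $\lesssim$ and $\gtrsim$ depend only on $K$ and $\theta$.

\subsection{Geometric interpretation}

\begin{Lemma}\label{lem:geo}
Let $P\in\cP$.
\begin{itemize}
\item[(a)] We have $|c|\le\|c\|\le1$, and $\|u\|\le1$ on $\cM$. The function $V$ is $2$-Lipschitz for $\|\cdot\|$, and $(1-\theta)\sigma\le V^*\le1$.
\item[(b)] If $V(w)>0$, then $\pm u\preceq\{2\|u\|/V(w)\}\,w$ for every $u\in\R^K$.
\item[(c)] If $P$ is regular, then $\mu^*$ is unique, and every $u\in\cM$ satisfies
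\[
(1-\xi)\mu^*\preceq u\preceq(1+\xi)\mu^*,\qquad \xi=C\sigma^{-2}\sqrt{V^*-V(u)}.
\]
\end{itemize}
\end{Lemma}

At a regular law, a consistent learner has $G_N\to\mu^*$. If it is also monotone, then $G_N\preceq\mu^*$ for every $N$. It may never give an outcome more than that outcome's final share. It must therefore locate the vector $\mu^*$, which is harder than nearly attaining the value $V^*$.

Since $V$ is curved, an error $N^{-1/2}$ in value corresponds to an error $N^{-1/4}$ in location. If $\Gamma$ is a polytope, then $V$ is piecewise linear and $\mu^*$ can jump. If $\FF$ is too rich, undetected effect heterogeneity can move $\mu^*$ by a constant at any sample size.

\section{Estimation Method}\label{sec:method}

\subsection{The plug-in rule and its accuracy}\label{sec:plug}

From $n$ patients, compute $\widehat\mu(s)=n^{-1}\sum_is(X_i)D_i$, the empirical covariance $\widehat c$ of $Y$ and $O$, and the symmetrized empirical cross-covariance $\widehat\Sigma$ of $Y$ and $Y'$. Let $\widehat\sigma$ be the inradius of the polytope $\widehat\mu(\cS)$, and let $\widehat\kappa$ be the positive part of $\min\{\widehat\sigma,|\widehat c|,\lambda_{\min}(\widehat\Sigma)\}$. If $\widehat\kappa>0$, the \emph{plug-in rule} $\widetilde s$ maximizes the empirical version of $V(\mu(s))$ over $\cS$. Otherwise $\widetilde s=0$.

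With independent fair signs $\varepsilon_i$, define
\[
\widehat\eta=\EE_\varepsilon\sup_{f\in\FF}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(X_i)\Big|,\qquad\eta_n=\EE\,\widehat\eta,\qquad
\widehat\omega=\frac{\widehat\eta}{\widehat\kappa^{2K+6}},\qquad\omega_n=\frac{\eta_n}{\kappa^{2K+6}},
\]
where division by zero gives $\infty$. Khintchine's inequality gives $(2n)^{-1/2}\le\widehat\eta\le1$. The quantity $\sqrt{\omega_n}$ will bound the relative error in locating $\mu^*$.

\subsection{A reserve rule and a random sign}\label{sec:reserve}

A test based on $\widehat\omega$ errs with positive probability, while $V^*$ can be arbitrarily small. Exact guarantees therefore need a source of benefit that outweighs these errors under every law. We obtain one from determinants, which have also been used to remove inversion bias in regression \citep{derezinski2019}.

Let $n$ be odd. From $n$ patients, choose $s_1,\dots,s_K\in\cS$ with $\widehat\mu(s_k)=\widehat\sigma e_k$, where $e_k$ is the $k$th coordinate vector. A \emph{packet} of $2K+4$ fresh patients yields the following quantities, each from different patients:
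\begin{itemize}
\item for each $k$, two copies $v_k,v_k'$ of $s_k(X)D$;
\item two copies $T,T'$ of $\tfrac12(Y_1-Y_2)(O_1-O_2)$, where the subscripts label two patients.
\end{itemize}
From one packet, form the \emph{reserve rule}
\[
s^\circ=\frac{\det(v_1',\dots,v_K')}{2K}\sum_{k=1}^K\det(v_1,\dots,v_{k-1},T,v_{k+1},\dots,v_K)\,s_k.
\]
For each of $n$ further packets, draw a sign whose conditional mean is
\[
\tfrac14\det(v_1,\dots,v_K)\det(v_1',\dots,v_K')\,T^\top T'.
\]
Let $\chi$ be the majority of these signs. Hadamard's inequality shows that these means lie in $[-1,1]$ and that $s^\circ\in\cS$.

In expectation, the reserve rule benefits all on-target outcomes. Multiplying the plug-in rule by $\chi$ will make its errors small whenever that benefit is small.

\subsection{Monotone estimation}

Put $L=2^{2K+7}$. Let $\alpha>0$ be small and $n_0$ large, both depending only on $K$ and $\theta$. For odd $n\ge n_0$ and $n^{-1/4}\le\epsilon\le1$, define
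\begin{equation}\label{eq:cand}
s_{n,\epsilon}=\Big(1-\frac1n\Big)\chi\,I\,\widetilde s+\frac1n s^\circ\in\cS,\qquad I=1\{\widehat\omega\le L\alpha\epsilon^2\}.
\end{equation}
Here $\widetilde s$, $\widehat\omega$ and $(\chi,s^\circ)$ are computed from three disjoint sets of patients.

Let $n_t=3^t$, $\epsilon_j=4^{-j}$ and $b_t=\prod_{i>t}(1-n_i^{-3})$, and fix $t_0$ with $n_{t_0}\ge n_0$. Stage $t\ge t_0$ of Algorithm~\ref{alg} uses at most $(4K+10)3^t$ patients. We let $\widehat s_N$ be the output of the largest stage with $(4K+10)3^t\le N$, and set $\widehat s_N=0$ if there is none.

\begin{algorithm}[htb]
\caption{Stage $t$ of the monotone maximin learner.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Step 1:} For $t_0\le i\le t$, compute $\widehat\omega_i$ from a separate test sample of size $n_i$. Let $j_i$ be the largest $j\ge1$ with $\widehat\omega_i\le\alpha\epsilon_j^2/L$, or $0$ if there is none.
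\State \textbf{Step 2:} Let $J_t=\max_{i\le t}j_i$, and let $i_t$ be the first index attaining this maximum.
\State \textbf{Step 3:} If $J_t=0$, output $0$. Otherwise set $n=n_{i_t}$ and $\epsilon=\epsilon_{J_t}$, compute \eqref{eq:cand} on fresh patients, and output $b_t(1-2\epsilon)s_{n,\epsilon}$.
\end{algorithmic}
\end{algorithm}

Since $\widehat\omega_i\ge(2n_i)^{-1/2}$, each $j_i$ is finite and $\epsilon_{j_i}\ge n_i^{-1/4}$, as \eqref{eq:cand} requires.

The geometric stages, sign reversal, and the use of a factor $b_t$ to pay for mistaken updates are adapted from \citet{bousquet2022}. The additional ingredient needed for a partial order is the two-sided bound of Lemma~\ref{lem:bracket} below.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Monotonicity and convergence}

The first two lemmas describe the components of \eqref{eq:cand}.

\begin{Lemma}\label{lem:est}
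(a) There is a constant $\alpha_0>0$ such that, for $n\ge n_0$ and every $P\in\cP$, the following holds with probability at least $1-n^{-3}$: if $\min(\omega_n,\widehat\omega)\le\alpha_0$, then $L^{-1}\le\widehat\omega/\omega_n\le L$.

(b) At a regular $P$, the regret of $\widetilde s$ is at most $C\eta_n/\kappa^3$.
\end{Lemma}

\begin{Lemma}\label{lem:reserve}
For every $P\in\cP$ and odd $n$, there is a number $q\in[0,K\sigma]$ such that
\[
\EE\,\mu(s^\circ)=\frac{q\,c}{2K},\qquad0\le\EE\chi\le nq|c|^2.
\]
If $P$ is regular, then also $\PP(\chi=-1)\lesssim\eta_n\kappa^{-2K-2}$.
\end{Lemma}

Together they give a rule that, in expectation, never harms and never overshoots by more than a factor $1+\epsilon$, however weak the signal.

\begin{Lemma}\label{lem:bracket}
Let $H=\EE\,\mu(s_{n,\epsilon})$. If $P$ is not regular, then $H=0$. If $P$ is regular, then
\[
0\preceq H\preceq(1+\epsilon)\mu^*.
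\]
If moreover $\omega_n\le\alpha\epsilon^2$, then $H\succeq(1-\epsilon)\mu^*$ and $s_{n,\epsilon}$ has regret at most $\epsilon$.
\end{Lemma}

\begin{Theorem}[Monotone learning]\label{thm:upper}
For every class $\FF$ and every $P\in\cP$, the learner of Algorithm~\ref{alg} satisfies
\[
0=\gamma^\top G_0\le\gamma^\top G_1\le\gamma^\top G_2\le\cdots\qquad\text{for all }\gamma\in\Gamma.
\]
If $P$ is regular, then $R_N\lesssim\kappa^{-K-3}\sqrt{\eta_N}$ for all $N\ge1$.
\end{Theorem}

Regularity is used only for convergence, where it cannot be dropped.

\begin{Proposition}\label{prop:irregular}
Every monotone learner has $G_N=G_0$ for all $N$ at every $P\in\cP$ that is not regular.
\end{Proposition}

In particular, if the treatment effect does not vary with the covariates, a monotone learner makes no progress. It needs heterogeneity in all $K$ directions.

\subsection{Characterization and optimal rate}

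The class $\FF$ is \emph{universally Glivenko--Cantelli} if empirical means converge uniformly over $\FF$ under every covariate law. By symmetrization, this holds exactly when $\eta_n\to0$ under every covariate law. A class of VC dimension $v\ge1$ has $\eta_n\lesssim\sqrt{v/n}$ \citep{vdvw1996}. Our lower bounds hold within the well-conditioned family
\[
\cP_0=\{P\in\cP:\kappa\ge2^{-K}/(2K)\}.
\]

\begin{Theorem}[Characterization]\label{thm:char}
A monotone consistent learner exists if and only if $\FF$ is universally Glivenko--Cantelli. If $\FF$ is not, every consistent learner satisfies
\[
\liminf_{N\to\infty}\ \sup_{P\in\cP_0}B_N\gtrsim1.
\]
\end{Theorem}

For covariates in $\R^p$, linear rules and trees of bounded depth can thus be learned monotonically. Trees of unrestricted depth cannot, even approximately.

\begin{Theorem}[Optimal rate]\label{thm:rate}
Suppose that $\FF$ shatters $K+1$ points. Every consistent learner satisfies
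\[
\sup_{P\in\cP_0}(R_N+B_N)\gtrsim N^{-1/4}\qquad\text{for all }N\ge1.
\]
If $\FF$ also has finite VC dimension $v$, then, with the infimum taken over monotone consistent learners,
\[
N^{-1/4}\lesssim\inf\ \sup_{P\in\cP_0}R_N\lesssim(v/N)^{1/4}.
\]
\end{Theorem}

By Lemma~\ref{lem:est}(b), the plug-in rule has regret $O(N^{-1/2})$ on $\cP_0$ for a VC class. Its worst-case setback is therefore at least of order $N^{-1/4}$, which is far larger than its regret. The lower bound uses a covariate with $K+1$ values and error-free measurements. It thus applies even when effects are linear in indicator covariates and the latent factors are observed.

\subsection{Comparison with the observed-only maximin}

The observed-only method replaces $\Gamma$ by the convex hull of the loadings of finitely many measured outcomes. In the next theorem $V(u)=\min_{\gamma\in\Gamma}\gamma^\top u$, and regret and setback are defined from this $V$.

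\begin{Theorem}[Convex hulls]\label{thm:hull}
Let $K\ge3$, and let $\Gamma$ be a fixed, known polytope that spans $\R^K$ and does not contain $0$. If $\FF$ shatters $K+1$ points, every consistent learner satisfies
\[
\liminf_{N\to\infty}\ \sup_{P\ \mathrm{regular}}B_N>0.
\]
\end{Theorem}

\section{Discussion}\label{sec:disc}

For the anchored on-target set, a larger trial can be made at least as good for every outcome simultaneously. This requires a Glivenko--Cantelli class of rules, and for VC classes it halves the exponent of the regret. For the convex hull of observed outcomes, no loss of speed is enough.

The guarantee is an average over trials and over the patient population. It does not cover each realized trial or each subgroup. We have not optimized the constants, and Algorithm~\ref{alg} would be very conservative in a small study. The positive result assumes identity-link measurements, squared loss for the GEO, and a fixed relative radius. Binary items can be included by taking $Z$ to be the vector of expected domain scores, but effects on the logit scale are not covered. The optimal dependence on $v$ and $\kappa$, and reference rules other than equal randomization, remain open.

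\appendix
\section*{Supplementary Material}

\section{Proofs for the monotone learner}

\subsection{Proof of Lemma~\ref{lem:geo}}

(a) By (C.2), $|Z|\le1$. Hence $|\Sigma|\le1$ and $|u|\le\|u\|$. If $u=\Cov(Z,W)$ with $|W|\le1$, then $\|u\|^2=\Cov(u^\top\Sigma^{-1}Z,W)\le\|u\|$. Apply this with $W=O$ and with the mean-zero variable $W=(2A-1)s(X)$. The Lipschitz bound and $V(u)\le\|u\|$ follow from \eqref{eq:V}. Finally, $\sigma c/|c|\in\cM$ and $V(c)=(1-\theta)\|c\|$, so $V^*\ge(1-\theta)\sigma$.

(b) For $\lambda\ge0$ we have $V(\lambda w\mp u)\ge\lambda V(w)-2\|u\|$.

(c) Fix a maximizer $\mu^*$ and put $R=V^*-V(u)$. By (a), it suffices to obtain $\xi\lesssim\sqrt R/(V^*)^2$. If $R>V^*/2$, then (b) applied to $u-\mu^*$ gives $\xi=4/V^*$, which is enough.

Let $R\le V^*/2$, so that $\|u\|\ge V^*/2$ and $\|\mu^*\|\ge V^*$. Let $a$ be the $\|\cdot\|$-distance between $u/\|u\|$ and $\mu^*/\|\mu^*\|$. Convexity of $\cM$ gives $V(u+\mu^*)\le2V^*$. Hence
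\[
R\ge\theta\big(\|u\|+\|\mu^*\|-\|u+\mu^*\|\big)=\frac{\theta\|u\|\|\mu^*\|a^2}{\|u\|+\|\mu^*\|+\|u+\mu^*\|}\ge\frac{\theta(V^*)^2a^2}8.
\]
Write $u=\lambda\mu^*+w$ with $\lambda=\|u\|/\|\mu^*\|$, so that $\|w\|\le a$. The Lipschitz bound gives $|\lambda-1|V^*\le R+2a$. By (b), we may take $\xi=(R+4a)/V^*\lesssim\sqrt R/(V^*)^2$. If $R=0$, then $a=0$ and $\lambda=1$, which proves uniqueness. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

Let
\[
\cE=\max\Big\{\sup_{s\in\cS}|\widehat\mu(s)-\mu(s)|,\ |\widehat c-c|,\ |\widehat\Sigma-\Sigma|\Big\}.
\]
The supremum may be taken over $\FF$. Symmetrization and contraction in each coordinate bound its mean by $C\eta_n$. By (C.2), the other two terms have mean $O(n^{-1/2})$. Thus $\EE\cE\lesssim\eta_n$. Both $|\widehat\sigma-\sigma|$ and $|\widehat\kappa-\kappa|$ are at most $\cE$.

(a) Changing one patient changes $\cE$ by $O(1/n)$. By the bounded differences inequality, $\cE\le\EE\cE+n^{-1/4}\le C\sqrt{\eta_n}$ except with probability $e^{-\sqrt n/C}$.

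The conditional Rademacher sum $Q=n\widehat\eta$ is self-bounding. It therefore satisfies
\[
\PP(|Q-\EE Q|\ge x)\le2\exp\{-x^2/(2\EE Q+2x/3)\}
\]
\citep[Sections 3.3 and 6.7]{boucheron2013}. Since $\EE Q\ge\sqrt{n/2}$, we have $\widehat\eta/\eta_n\in[1/2,2]$ except with probability $2e^{-\sqrt n/C}$. For $n\ge n_0$, the two exceptional probabilities total at most $n^{-3}$.

Outside these events, suppose that $\min(\omega_n,\widehat\omega)\le\alpha_0$, and put $\bar\kappa=\max(\kappa,\widehat\kappa)\le1$. Then $\eta_n\le2\alpha_0\bar\kappa^2$, so $\cE\le\bar\kappa/2$ if $\alpha_0$ is small. Hence $\widehat\kappa/\kappa\in[1/2,2]$, and the claim follows.

(b) Suppose that $\cE\le\kappa/2$. With $W=\Sigma^{-1/2}$ and $\widehat W=\widehat\Sigma^{-1/2}$,
\[
|\widehat W-W|=|\widehat W(\Sigma^{1/2}-\widehat\Sigma^{1/2})W|\lesssim\cE\kappa^{-3/2}.
\]
The same bound follows for $|\widehat W\widehat c-Wc|$ and, uniformly in $s$, for $|\widehat W\widehat\mu(s)-W\mu(s)|$. Since $|Wc|\ge\kappa$, the unit vectors along $\widehat W\widehat c$ and $Wc$ differ by $O(\cE\kappa^{-5/2})$. As $|W\mu(s)|\le1$, formula \eqref{eq:V} shows that the empirical and true objectives differ uniformly by $O(\cE\kappa^{-3})$. Thus $V^*-V(\mu(\widetilde s))\lesssim\cE\kappa^{-3}$.

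If $\cE>\kappa/2$, the same bound holds because its left side is at most $3$. Take expectations. \qed

\subsection{Proof of Lemma~\ref{lem:reserve}}

Condition on $s_1,\dots,s_K$. Let $M$ be the matrix with columns $\mu(s_k)$, and put $d=\det M$. The vectors in a packet are independent, with $\EE v_k=\EE v_k'=\mu(s_k)$ and $\EE T=\EE T'=c$. By multilinearity and Cramer's formula, the coefficient vector of $s^\circ$ has conditional mean $d\operatorname{adj}(M)c/(2K)$. Multiplying by $M$ shows that $\mu(s^\circ)$ has conditional mean $d^2c/(2K)$. Set $q=\EE d^2$.

Hadamard's inequality gives $|d|\le1$. Rotate coordinates so that the first axis attains the minimum defining $\sigma$. The first row of $M$ then has entries of size at most $\sigma$, and their cofactors have size at most $1$. So $|d|\le K\sigma$ and $q\le K\sigma$.

Conditionally, the $n$ signs are independent with mean $\Delta=d^2|c|^2/4\ge0$. Couple each with a fair sign that is no larger and differs from it with probability $\Delta/2$. The majority of the fair signs has mean zero. Hence the conditional mean of $\chi$ lies in $[0,n\Delta]$, which gives the bounds on $\EE\chi$.

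Now let $P$ be regular, and let $\cE$ refer to the sample that chose the $s_k$. If $\cE\le\kappa/(4K)$, the smallest singular value of $M$ is at least $\widehat\sigma-\sqrt K\cE\ge\kappa/2$, so $\Delta\gtrsim\kappa^{2K+2}$. Chebyshev's inequality then bounds the conditional probability of $\chi=-1$ by
\[
\min\{1,(n\Delta^2)^{-1}\}\le(\sqrt n\Delta)^{-1}\lesssim\eta_n\kappa^{-2K-2}.
\]
Finally, $\PP\{\cE>\kappa/(4K)\}\lesssim\eta_n/\kappa$ by Markov's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:bracket}}

Take $\alpha\le\alpha_0/L$. By independence and Lemma~\ref{lem:reserve},
\[
H=p\widetilde\mu+\frac{q\,c}{2Kn},\qquad p=(1-1/n)\,\EE\chi\,\EE I\in[0,1],\qquad\widetilde\mu=\EE\,\mu(\widetilde s)\in\cM.
\]
If $\sigma=0$, then $q=0$ and $\EE\chi=0$, so $H=0$.

Let $\sigma>0$. By Lemma~\ref{lem:geo}(a,b) and $\epsilon\ge n^{-1/4}$, for $n_0$ large we have
\begin{equation}\label{eq:small}
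\|u\|\le\frac qn\quad\Longrightarrow\quad u\preceq\frac{2K}{(1-\theta)n}\,\mu^*\preceq\frac\epsilon2\,\mu^*.
\end{equation}

\emph{Case 1: $\omega_n>L^2\alpha\epsilon^2$.} Lemma~\ref{lem:est}(a) gives $\EE I\le n^{-3}$. Hence $p\le q|c|^2/n^2\le q\|c\|/n^2$, and
\[
V(H)\ge q\|c\|\Big(\frac{1-\theta}{2Kn}-\frac2{n^2}\Big)\ge0
\]
for $n\ge n_0$. Also $\|H\|\le q/n$, so \eqref{eq:small} gives the upper bound.

\emph{Case 2: $\omega_n\le L^2\alpha\epsilon^2$.} Lemma~\ref{lem:est}(b) and concavity give $V^*-V(\widetilde\mu)\lesssim\eta_n\kappa^{-3}\le\kappa^4\omega_n$. So Lemma~\ref{lem:geo}(c) applies to $\widetilde\mu$ with $\xi\le C\sqrt{\omega_n}\le\epsilon/2$, if $\alpha$ is small. Thus $0\preceq p\widetilde\mu\preceq(1+\epsilon/2)\mu^*$. By $c\succeq0$ and \eqref{eq:small}, the reserve term lies between $0$ and $(\epsilon/2)\mu^*$. Adding the two bounds proves the claim.

Finally, suppose that $\omega_n\le\alpha\epsilon^2$. Lemmas~\ref{lem:est}(a) and~\ref{lem:reserve} give
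\[
\PP(\chi I\ne1)\le n^{-3}+C\eta_n\kappa^{-2K-2}\lesssim\kappa^4\omega_n.
\]
When $\chi I=1$, we have $\|\mu(s_{n,\epsilon})-\mu(\widetilde s)\|\le2/n\lesssim\kappa^4\omega_n$. So the regret of $s_{n,\epsilon}$ is at most $C\kappa^4\omega_n$. For small $\alpha$ this is at most $\epsilon$, and Lemma~\ref{lem:geo}(c) applied to $H\in\cM$ gives $H\succeq(1-\epsilon)\mu^*$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $P$ is not regular, Lemma~\ref{lem:bracket} gives $G_N=0$ for all $N$. Let $P$ be regular. Only expectations are compared, so we may couple the stages by giving them the same test samples.

\emph{Monotonicity.} Let $b_tH_t$ be the expected gain of stage $t$ given the test samples. Set $H_{t_0-1}=0$ and $J_{t_0-1}=0$. Since $(1-2\epsilon)(1+\epsilon)\le1-\epsilon$, Lemma~\ref{lem:bracket} gives
\begin{equation}\label{eq:always}
0\preceq H_t\preceq(1-\epsilon_{J_t})\mu^*
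\end{equation}
for every outcome of the tests. This includes $J_t=0$, because $\epsilon_0=1$.

Call test $i$ \emph{correct} if $j_i=0$ or $\omega_{n_i}\le\alpha\epsilon_{j_i}^2$. By Lemma~\ref{lem:est}(a), this has probability at least $1-n_i^{-3}$, independently of the other tests.

Suppose that test $t$ is correct. If $J_t=J_{t-1}$, then $H_t=H_{t-1}$. Otherwise $i_t=t$ and $\epsilon_{J_t}\le\epsilon_{J_{t-1}}/4$. Lemma~\ref{lem:bracket} and \eqref{eq:always} then give
\[
H_t\succeq(1-3\epsilon_{J_t})\mu^*\succeq(1-\epsilon_{J_{t-1}})\mu^*\succeq H_{t-1}.
\]
If test $t$ is not correct, we still have $H_t\succeq0$. Therefore $H_t\succeq H_{t-1}1\{\text{test $t$ is correct}\}$. By independence and $H_{t-1}\succeq0$,
\[
b_t\,\EE H_t\succeq b_t(1-n_t^{-3})\,\EE H_{t-1}=b_{t-1}\,\EE H_{t-1}.
\]
As $G_N$ is constant between stages, the learner is monotone.

\emph{Regret.} If no stage fits in $N$ patients, then $N\lesssim1$ and the bound is trivial. Otherwise let $t$ be the stage used, and put $\bar\epsilon=4L\sqrt{\omega_{n_t}/\alpha}$. We show that $R_N\lesssim\bar\epsilon$. Since regret is at most $3$, we may assume $\bar\epsilon\le1$.

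With probability at least $1-n_t^{-3}$, Lemma~\ref{lem:est}(a) gives $\widehat\omega_t\le L\omega_{n_t}=\alpha\bar\epsilon^2/(16L)$. On this event $j_t\ge1$, and maximality of $j_t$ gives $\epsilon_{J_t}\le\epsilon_{j_t}\le\bar\epsilon$. Consequently $n_{i_t}\ge\epsilon_{J_t}^{-4}\ge\bar\epsilon^{-4}$.

The probability that some test with $n_i\ge\bar\epsilon^{-4}$ is incorrect is at most $2\bar\epsilon^{12}$. Outside the two exceptional events, test $i_t$ is therefore correct. Lemma~\ref{lem:bracket} then bounds the conditional regret of the output by $3\bar\epsilon+1-b_t$. Since $1-b_t\le n_t^{-3}\lesssim\bar\epsilon$, we obtain
\[
R_N\lesssim\bar\epsilon\lesssim\kappa^{-K-3}\sqrt{\eta_{n_t}}.
\]
By Jensen's inequality, $n\eta_n$ is nondecreasing in $n$. As $n_t\le N\lesssim n_t$, it follows that $\eta_{n_t}\lesssim\eta_N$. \qed

\section{Proofs of the lower bounds}

\subsection{A family of trials}\label{sec:family}

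Fix a covariate law, a unit vector $\nu\in\R^K$, and a measurable $\R^K$-valued function $h$ with $|h|\le1/(2K)$. Define $P[h,\nu]$ as follows. Given $X$, the factor $Z^{(a)}$ has density
\[
1+(2a-1)K\,h(X)^\top z\ \ge\ \tfrac12
\]
with respect to the uniform law on $\{\pm K^{-1/2}\}^K$. Set $Y=Y'=Z$ and $O=\nu^\top Z$. The marginal law of $Z$ is uniform. Hence $P[h,\nu]\in\cP$, with $\Sigma=K^{-1}I_K$, $c=\nu/K$, and
\[
\mu(s)=\EE[s(X)h(X)],\qquad V=\sqrt K\,V_0,\qquad V_0(u):=\nu^\top u-\theta|u|.
\]

Theorems~\ref{thm:char} and~\ref{thm:rate} share one geometric configuration. Let $\nu=\one/\sqrt K$ and choose a unit vector $w\perp\nu$. For $0\le\ell\le\ell_0:=\theta(1-\theta)/(2\sqrt K)$, put
\[
z_\pm=\pm\ell w+\frac{\ell^2}{1-\theta}\,\nu,\qquad m_\pm=\one+z_\pm,\qquad
\cM_\pm=\{y+\lambda z_\pm:y\in[-1,1]^K,\ |\lambda|\le1\}.
\]
Then $|z_\pm|\le1$ and
\begin{equation}\label{eq:side}
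V_0(z_\pm)\le\frac{\ell^2}{1-\theta}-\theta\ell\le-\frac{\theta\ell}2.
\end{equation}
The gradient $g=\nu-\theta m_\pm/|m_\pm|$ of $V_0$ at $m_\pm$ lies in the span of $\nu$ and $w$. It satisfies $g^\top\nu\ge1-\theta$ and $|g^\top w|\le\ell$. Hence $g^\top z_\pm\ge0$, and every coordinate of $g$ is at least $(1-\theta)/(2\sqrt K)$. Concavity gives, on $\cM_\pm$,
\begin{equation}\label{eq:corner}
V_0(m_\pm)-V_0(y+\lambda z_\pm)\ge g^\top\{\one-y+(1-\lambda)z_\pm\}\ge\frac{1-\theta}{2\sqrt K}\,|\one-y|.
\end{equation}
Thus $m_\pm$ maximizes $V_0$ on $\cM_\pm$. Taking $\ell=0$ shows that $\one$ maximizes $V_0$ on the cube.

We realize these sets using disjoint covariate cells $E_0,\dots,E_K$, each of probability $\pi\ge2^{-K}$. Set $h=e_k/(2K)$ on $E_k$ for $k\ge1$, and $h=0$ outside the cells. The values on $E_0$ are specified in each proof. In both proofs $\FF$ realizes all sign patterns on the cells, so $\sigma\ge\pi/(2K)$ and the laws belong to $\cP_0$. We measure gains in units of $\pi/(2K)$ and use $V_0$ in place of $V$. This changes $R_N$ and $B_N$ only by a constant factor.

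\subsection{Proof of Proposition~\ref{prop:irregular}}

Choose a unit vector $\nu$ orthogonal to $\cM$. Let $Q=P[0,\nu]$ have the same covariate law as $P$, and put $P_\lambda=(1-\lambda)Q+\lambda P$. Conditions (C.1) and (C.2) are preserved by mixing, and (C.3) holds for small $\lambda$. Under $P_\lambda$, the gain of a rule is $\lambda$ times its gain under $P$. So $G_N(P_\lambda)-G_0(P_\lambda)$ is orthogonal to $\nu$.

Under $Q$, every unit vector $u\perp\nu$ has $V(u)=-\theta\sqrt K$. By continuity, $V$ remains negative on these vectors under $P_\lambda$ for small $\lambda$. Monotonicity then forces $G_N(P_\lambda)-G_0(P_\lambda)=0$ for small $\lambda$. Since
\begin{equation}\label{eq:poly}
G_N=\EE[\widehat s_N(X_{N+1})D_{N+1}],
\end{equation}
this difference is a polynomial in $\lambda$. It therefore also vanishes at $\lambda=1$. \qed

\medskip
A similar continuation argument is classical in the theory of unbiased tests \citep{lehmann1952}.

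\subsection{Proof of Theorem~\ref{thm:char}}

Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, we use the main theorem of \citet{vanhandel2013} in the following form. If a countable class of measurable $\{-1,1\}$-valued functions on a standard Borel space is not universally Glivenko--Cantelli, then it contains a sequence $(f_i)$ for which $x\mapsto(f_i(x))_{i\ge1}$ maps onto $\{-1,1\}^{\mathbb N}$.

By the Jankov--von Neumann theorem, this map has a universally measurable right inverse \citep[Theorem 18.1]{kechris1995}. We can therefore choose the covariate law so that $(f_i(X))_{i\ge1}$ has any prescribed distribution.

Prescribe the joint distribution of all $\{-1,1\}$-valued functions of finitely many terms of a sequence of independent fair signs. The signs themselves appear in this list. We thus obtain independent fair signs $U_1(X),U_2(X),\dots$ such that every $\{-1,1\}$-valued function of finitely many of them agrees almost surely with a member of $\FF$.

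Let $E_0,\dots,E_K$ be distinct cells determined by $(U_1,\dots,U_K)$, and take $\ell=\ell_0$. Under $P_0$, set $h=0$ on $E_0$. Under $P_j$, for $j>K$, set $h=U_jz_+/(2K)$ on $E_0$. The set of gains is the cube under $P_0$ and is $\cM_+$ under $P_j$. By consistency and uniqueness of the maximizer,
\[
G_N(P_0)\to\one,\qquad G_N(P_j)\to m_+\qquad(N\to\infty).
\]

For one patient, $dP_j/dP_0=1+U_j(X)\psi$, where $\psi=\tfrac12 1_{E_0}(X)(2A-1)z_+^\top Z$ does not depend on $j$. Fix $N$, and expand the product of the $N+1$ likelihood ratios in \eqref{eq:poly}. This writes $G_N(P_j)-G_N(P_0)$ as a sum, over nonempty $\mathcal I\subseteq\{1,\dots,N+1\}$, of the terms
\[
\EE_{P_0}\Big[\widehat s_N(X_{N+1})D_{N+1}\prod_{i\in\mathcal I}\psi_i\ \prod_{i\in\mathcal I}U_j(X_i)\Big].
\]
For fixed $\mathcal I$, the last product forms an orthonormal sequence in $j$. The other factors are bounded and do not depend on $j$. By Bessel's inequality, $G_N(P_j)\to G_N(P_0)$ as $j\to\infty$. Hence
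\[
\sup_jB_N(P_j)\ge\lim_{j\to\infty}\{-V_0(m_+-G_N(P_j))\}=-V_0(m_+-G_N(P_0)).
\]
As $N\to\infty$, the right side tends to $-V_0(z_+)$, which is at least $\theta\ell_0/2$ by \eqref{eq:side}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let $X$ be uniform on shattered points $x_0,\dots,x_K$, and put $E_k=\{x_k\}$. Fix $N$ and let $\ell=\ell_0N^{-1/4}$. Define $P_\pm$ by $h(x_0)=\pm z_\pm/(2K)$. The set of gains under $P_\pm$ is $\cM_\pm$.

The two values of $h(x_0)$ have the same component along $w$. So the conditional densities of $Z$ differ by at most $\ell^2/(1-\theta)$. These densities are at least $1/2$, and hence the Kullback--Leibler divergence for one patient is at most $2\ell^4/(1-\theta)^2$. By Pinsker's inequality, the two trials of size $N$ are within total variation distance $\ell_0^2/(1-\theta)\le1/2$.

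Write $G_N(P_\pm)=y_\pm+\lambda_\pm z_\pm$, where $(y_\pm)_k=\EE_\pm\widehat s_N(x_k)$ and $\lambda_\pm=\pm\EE_\pm\widehat s_N(x_0)$. The total variation bound gives $\lambda_++\lambda_-\le1$. Choose a sign for which $\lambda_\pm\le1/2$, and drop the subscript.

By \eqref{eq:corner} and Jensen's inequality, $R_N\gtrsim|\one-y|$. Consistency gives $G_{N'}\to m$ as $N'\to\infty$. Therefore, by \eqref{eq:side},
\[
B_N\ge-V_0\big(\one-y+(1-\lambda)z\big)\ge-(1-\lambda)V_0(z)-2|\one-y|\ge\frac{\theta\ell}4-2|\one-y|.
\]
Since $B_N\ge0$, the two bounds give $R_N+B_N\gtrsim\ell\gtrsim N^{-1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:hull}}

Since $0\notin\Gamma$, the open set $\{V>0\}$ is nonempty. Choose a point $m$ in it at which a single vertex $\gamma_1$ of $\Gamma$ attains the minimum. Then $V(u)=\gamma_1^\top u$ on an open ball $\mathcal B$ centered at $m$, and $\gamma_1^\top m>0$.

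Consider the subsets $\{w:V(w)\ge0\}$ and $\{w:V(-w)\ge0\}$ of the unit sphere of $\gamma_1^\perp$. They are closed mirror images, and they are disjoint because $\Gamma$ spans $\R^K$. That sphere is connected since $K\ge3$, so they do not cover it. Hence there is $w\perp\gamma_1$ with
\[
\rho:=\min\{-V(w),-V(-w)\}>0,
\]
and we can take $w$ short enough that $m\pm w\in\mathcal B$.

Let $u_1,\dots,u_K$ be the vertices of a nondegenerate simplex with centroid $m/K$ in the hyperplane $m/K+\gamma_1^\perp$. They are linearly independent, sum to $m$, and satisfy $\gamma_1^\top u_k>0$.

Let $X$ be uniform on shattered points $x_0,\dots,x_K$. For small $|\epsilon|$ and any fixed unit $\nu$, let $P_\epsilon=P[h,\nu]$ with
\[
h(x_0)=(K+1)(w+\epsilon m),\qquad h(x_k)=(K+1)u_k\quad(k\ge1).
\]
By homogeneity of $V$, we may first scale all these vectors so that $|h|\le1/(2K)$. Every $P_\epsilon$ is regular, and
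\[
\mu(s)=\sum_{k=1}^Ks(x_k)u_k+s(x_0)(w+\epsilon m).
\]

The function $\gamma_1^\top\mu(s)$ is maximal exactly when $s(x_k)=1$ for all $k\ge1$ and, if $\epsilon\ne0$, $s(x_0)=\operatorname{sign}\epsilon$. For small $|\epsilon|$, these gains lie in $\mathcal B$. Since $V(u)\le\gamma_1^\top u$ everywhere, it follows that $V^*=\max_s\gamma_1^\top\mu(s)$. Consistency now forces
\[
G_N(P_0)=m+\lambda_Nw+o(1),\qquad G_N(P_\epsilon)\to(1+|\epsilon|)m+(\operatorname{sign}\epsilon)w\quad(\epsilon\ne0),
\]
for some numbers $\lambda_N\in[-1,1]$.

For each $N$, choose $\varsigma\in\{-1,1\}$ with $|\varsigma-\lambda_N|\ge1$, and let $\epsilon\to0$ with sign $\varsigma$. By \eqref{eq:poly}, $G_N(P_\epsilon)$ is continuous in $\epsilon$. Thus
\[
\sup_\epsilon B_N(P_\epsilon)\ge-V\big(m+\varsigma w-G_N(P_0)\big)=-V\big((\varsigma-\lambda_N)w\big)+o(1)\ge\rho-o(1),
\]
which proves the theorem. \qed

\end{document}
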